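# A second residual block creates local minima worse than linear predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local minima of residual networks (ResNets). With one residual block, every local minimum is at least as good as the best linear predictor, and it has been open whether the same holds for deep ResNets. We prove that it does not, already with two blocks. For ReLU-like activations, however close to linear, almost every regression dataset can be given two arbitrarily small extra features so that predicting the mean label is a local minimum. For sigmoid, tanh and SiLU, we construct datasets with exactly linear labels and local minima that are nearly as bad as a constant. We also determine exactly which architectures keep the guarantee. In input dimension $d\ge3$, it holds for all datasets if and only if the blocks after the first contain fewer than $d$ neurons in total.

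## 1 Introduction

Skip connections were introduced so that adding layers would not make training worse (He et al., 2016). A residual block can be switched off, so a deep ResNet contains every linear predictor. This concerns global minima. Whether the *local* minima also match linear predictors is a basic test of what skip connections do to the loss surface.

We consider the network
$$
h^0=x,\qquad h^l=h^{l-1}+V_l\,\sigma(U_lh^{l-1}+b_l)\quad(l=1,\dots,L),\qquad f_\theta(x)=w^Th^L+c. \tag{1}
$$
Here $x\in\mathbb R^d$, block $l$ has $m_l\ge1$ neurons, and all weights and biases are trained. We write $M=m_2+\dots+m_L$.

Shamir (2018) proved that one block passes the test. Yun, Sra and Jadbabaie (2019b) then asked whether deep ResNets are provably better than linear predictors, and gave a sufficient condition. We answer their question in the negative.

Our starting point is an earlier construction of the same authors for networks without skip connections (Yun et al., 2019a). They place all neurons on a linear piece of the activation. Every nearby network then has its output in a fixed linear space, and a residual orthogonal to that space certifies a local minimum. We use a locally linear neuron to cancel the informative direction of the skip connection. The certifying space then omits the best linear predictor, and we arrange for the later blocks to penalize any perturbation that brings it back.

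### 1.1 What is known about the question?

Shamir (2018) treats one block with a general residual function. Kawaguchi and Bengio (2019) extend the result to vector outputs. Both arguments use a skip connection that runs directly from the input to the output layer.

For a chain of blocks, Yun et al. (2019b) show that a twice differentiable critical point is either as good as the best linear predictor or a strict saddle. They assume that a second-moment matrix of $h^L$ has full rank and that the rows of $U_2,\dots,U_L$ do not span $\mathbb R^d$. The latter fails for generic weights once $M\ge d$. We know of no earlier example in that regime of a local minimum worse than linear. Other positive results concern blocks close to the identity, either linear (Hardt and Ma, 2017) or optimized in function space (Bartlett et al., 2018).

Without skip connections, Yun et al. (2019a) and He et al. (2020) construct spurious local minima whose risk *equals* that of linear least squares. Such minima are consistent with the guarantee in question. Ding et al. (2019) obtain spurious minima for smooth activations by choosing labels that make the second-order term positive, an idea we also use.

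We borrow three further ideas. Laurent and von Brecht (2018) observed that a nondifferentiable loss can trap a deep linear network. Removing the covariance between features and labels by a projection is the basis of linear concept erasure (Belrose et al., 2023). Separating neurons by their complex poles is due to Fefferman (1994).

### 1.2 Contributions and summary of results

- For ReLU-like activations and $M\ge d$, Theorem 1 gives a local minimum whose output is exactly the best constant. It applies to differentiable convex losses and to any nondegenerate bounded data distribution, once two small features are appended. Proposition 2 gives nearly as bad minima on an open set of datasets with $d+4$ points.
- For a class of smooth activations and $M\ge d\ge3$, Theorem 4 gives local minima that explain an arbitrarily small fraction of the variance of exactly linear labels. They persist when the data are perturbed.
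- For $M<d$, Theorem 6 proves the guarantee with no rank or smoothness assumption on the network. Corollary 7 combines these results into a necessary and sufficient condition.

**Notation.** The data $(x,y)$ follow a distribution with bounded support. A dataset is identified with its empirical distribution. The loss $\ell(\hat y,y)$ is convex in $\hat y$, and both $\ell$ and $\ell'=\partial\ell/\partial\hat y$ are continuous. The risk is $R(\theta)=\mathbb E\,\ell(f_\theta(x),y)$. Its infima over affine and over constant predictors are $R_{\rm lin}$ and $R_{\rm const}$. For a space $\mathcal S$ of random variables, $r\perp\mathcal S$ means that $\mathbb E[r\varphi]=0$ for all $\varphi\in\mathcal S$. Local minima need not be strict.

## 2 ReLU-like ResNets: two small features trap the network at a constant

Let $\sigma(t)=s_+\max\{t,0\}+s_-\min\{t,0\}$, where $s_+>0$, $s_-\ge0$ and $s_+\ne s_-$. We call such activations *ReLU-like*. They can be written as
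$$
\sigma(t)=\alpha t+\kappa|t|,\qquad \alpha>0,\quad\kappa\ne0 .
$$

### 2.1 Main results and discussion

**Theorem 1.** *Let $d\ge3$, and let the data $(x,y)$ have $x\in\mathbb R^{d-2}$. Assume the following.*

- *(C1.1) A best constant $c^*$ exists, and $R_{\rm lin}<R_{\rm const}$.*
- *(C1.2) Let $r=\ell'(c^*,y)$. On at least one of the events $\{r>0\}$ and $\{r<0\}$, the input $x$ is not almost surely confined to an affine hyperplane.*
- *(C1.3) The activation is ReLU-like.*
- *(C1.4) $M\ge d$.*

*Then there is a random $\zeta\in\mathbb R^2$, with $\sup\|\zeta\|$ as small as desired, such that network (1) on the inputs $(x,\zeta)$ has a local minimum at which it outputs $c^*$ almost surely. The risk of this local minimum is $R_{\rm const}>R_{\rm lin}$.*

Appending features cannot increase $R_{\rm lin}$, so the last inequality holds with or without them. The vector $\zeta$ is a function of $(x,y)$ and of an independent index that is uniform on $2d$ values. For a dataset, this means listing each example $2d$ times, which leaves the distribution of $(x,y)$ unchanged.

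For squared loss, (C1.1) and (C1.2) hold for almost all datasets with at least $2d-3$ points, since at least $d-1$ labels then lie on one side of the mean. The labels may also be exactly linear. In that case linear regression has zero risk, while the ResNet has a local minimum that explains none of the variance.

The theorem allows any depth $L\ge2$, arbitrarily large widths, and slopes $s_+=1+\epsilon$, $s_-=1$. Its proof uses the first block only as an affine map. Hence the conclusion also holds for a single block of width at least $d$ preceded by a trainable linear layer.

The features in Theorem 1 satisfy exact equations. The next result shows that the failure also occurs on a set of positive measure. It is proved in Appendix A1.

**Proposition 2.** *Consider squared loss and a ReLU-like activation, with $d\ge2$, $m_1\ge d-1$ and $M\ge d$. For every $\delta>0$ there is a nonempty open set of datasets with $d+4$ points on which $R_{\rm lin}<\delta R_{\rm const}$ and some local minimum has risk above $(1-\delta)R_{\rm const}$.*

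### 2.2 Analysis of Theorem 1

We first give a criterion for local minimality. We then construct the first block and the two features, and verify the criterion.

**Step 1: A criterion for local minimality.** Call $\hat\theta$ *simple* if it has the following form.

- Every pre-activation in block 1 is at least $1$ on the data.
- Blocks $2,\dots,L$ contain $d$ *active* neurons, numbered in block order, whose incoming weights $u_1,\dots,u_d$ form a basis. Their outgoing weights are $\lambda u_1^*,\dots,\lambda u_d^*$, where $(u_j^*)$ is the dual basis.
- All other neurons in these blocks have zero weights and bias $1$.
- The output weight is $w=w_0\sum_ju_j$.

The active neurons then do not affect one another. If $\hat z_j$ are their pre-activations, the output is
$$
f_{\hat\theta}=\text{const}+\sum_{j=1}^d\big(\beta\hat z_j+\gamma|\hat z_j|\big),\qquad \beta=w_0(1+\lambda\alpha),\quad\gamma=w_0\lambda\kappa . \tag{2}
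$$
Every pair $(\beta,\gamma)$ with $\kappa\beta\ne\alpha\gamma$ can be obtained in this way. Let $\mathcal F$ be the space of affine functions of the network input, and let $K_j$ be the event $\{\hat z_j=0\}$.

**Lemma 3.** *Let $\hat\theta$ be simple with $\gamma>0$, and let $r$ be a bounded random variable. For each $j$, suppose that $r>0$ on $K_j$ and that $|\hat z_j|$ is bounded away from zero off $K_j$. Let $s_j=\operatorname{sign}\hat z_j$ off $K_j$, with $|s_j|\le\frac12$ on $K_j$. Suppose that a finite-dimensional space $\mathcal S$ of bounded random variables contains the constants and satisfies, for all $j$:*

- *(a) $r\perp\mathcal S$;*
- *(b) $r(\beta+\gamma s_j)\perp\mathcal S+\mathcal F$;*
- *(c) if $\varphi\in\mathcal S+\mathcal F$ vanishes on $K_j$, then $\varphi\in\mathcal S$ and $s_j\varphi\in\mathcal S$.*

*Then $\mathbb E[rf_\theta]\ge0=\mathbb E[rf_{\hat\theta}]$ for all $\theta$ near $\hat\theta$.*

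*Proof.* Let $\epsilon=\|\theta-\hat\theta\|$ be small. All neurons except the active ones remain on their positive linear piece. So $h^1$ is affine in the input, and the vector $z$ of active pre-activations satisfies
$$
z=Ah^1+b+C|z|, \tag{3}
$$
with $C$ strictly lower triangular. The output is affine in $(h^1,|z|)$, and all these coefficients are polynomials in $\theta$. At $\hat\theta$, the matrix $A$ has rows $u_j$ and $C=0$. Hence $A$ stays invertible, and eliminating $h^1$ gives
$$
f_\theta=\text{const}+\sum_j\big(\beta_jz_j+\gamma_j|z_j|\big),\qquad \beta_j-\beta,\ \ \gamma_j-\gamma,\ \ C=O(\epsilon).
$$

Put $G_j=\mathbb E[r\mathbf 1_{K_j}|z_j|]\ge0$ and $G=\sum_jG_j$. We prove two claims by induction on $j$. Distances are in the essential supremum norm, and constants do not depend on $\theta$.

1. $z_j$ is within $O(\epsilon G)$ of some $\varphi_j\in\mathcal S+\mathcal F$.
2. Both $z_j$ and $|z_j|$ are within $O(G)$ of $\mathcal S$.

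Claim 1 follows from (3) and Claim 2 for the earlier indices. It implies $\mathbb E[r\mathbf 1_{K_j}|\varphi_j|]=O(G)$. A seminorm on a finite-dimensional space bounds the distance to its kernel, up to a constant. Thus $z_j$ is within $O(G)$ of some $\varphi'_j\in\mathcal S+\mathcal F$ that vanishes on $K_j$. Off $K_j$ we have $|z_j|=s_jz_j$, and on $K_j$ we have $z_j=O(G)$. So $|z_j|$ is within $O(G)$ of $s_j\varphi_j'$, and (c) gives Claim 2.

By (a) and Claim 2, replacing $(\beta_j,\gamma_j)$ with $(\beta,\gamma)$ changes $\mathbb E[rf_\theta]$ by $O(\epsilon G)$. Moreover,
$$
\mathbb E\big[r(\beta z_j+\gamma|z_j|)\big]=\mathbb E\big[r(\beta+\gamma s_j)z_j\big]+\gamma\,\mathbb E\big[r\mathbf 1_{K_j}(|z_j|-s_jz_j)\big].
$$
The first term is $O(\epsilon G)$ by (b) and Claim 1. The second is at least $\gamma G_j/2$. Summing over $j$,
$$
\mathbb E[rf_\theta]\ge\big(\gamma/2-O(\epsilon)\big)G\ge0 .
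$$
Finally, (c) applied to $\hat z_j$ shows that $f_{\hat\theta}\in\mathcal S$, so $\mathbb E[rf_{\hat\theta}]=0$. ∎

If $r=\ell'(f_{\hat\theta},y)$, convexity gives $R(\theta)\ge R(\hat\theta)+\mathbb E[r(f_\theta-f_{\hat\theta})]$. The lemma then shows that $\hat\theta$ is a local minimum.

**Step 2: The first block removes the signal.** Negating the output and replacing $\ell(\hat y,y)$ with $\ell(-\hat y,y)$ changes the sign of $r$. We may therefore assume that (C1.2) holds on $\{r>0\}$.

Optimality of $c^*$ gives $\mathbb E r=0$. Also $\mathbb E[rx]\ne0$, since otherwise convexity would give $R_{\rm lin}=R_{\rm const}$. Let $\mu$ be the unit vector along $\mathbb E[rx]$, and let $\Pi=I-\mu\mu^T$.

Give one neuron of block 1 the pre-activation $\mu^Tx+B$, with $B$ so large that this is at least $1$ on the data. Give it the outgoing weight $-(\mu,0,0)/s_+$. The other neurons of block 1 get zero weights and bias $1$. Then
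$$
h^1=(\Pi x-B\mu,\ \zeta).
$$
For a small $\eta>0$, define $q=\eta(\Pi x,0,0)\in\mathbb R^d$. Since $\mathbb Er=0$ and $\mathbb E[r\Pi x]=0$,
$$
\mathbb E[rA(q)]=0\quad\text{for every affine function }A. \tag{4}
$$

**Step 3: The two features.** We place positive residuals at the vertices of a polygon and all other points at the midpoints of its edges. Each edge thus carries a version of the three-point example of Yun et al. (2019a, Theorem 2).

For $j=1,\dots,d$ and $k\in\mathbb Z_{2d}$, set
$$
n_j=\Big(-\sin\tfrac{j\pi}d,\ \cos\tfrac{j\pi}d\Big),\qquad Z_j(\zeta,q)=n_j^T\zeta+q_j,\qquad s_{j,k}=\operatorname{sign}\sin\tfrac{(k-j)\pi}d .
$$
Define $s_{j,k+1/2}\in\{\pm1\}$ by the same formula. Then $s_{j,k}=0$ exactly when $k\equiv j\pmod d$, and
$$
s_{j,k}=\tfrac12\big(s_{j,k-1/2}+s_{j,k+1/2}\big),\qquad\sum_ks_{j,k}=\sum_ks_{j,k+1/2}=0. \tag{5}
$$

Fix $\rho>0$. Let $p_k(q)$ be the solution $\zeta$ of the two linear equations
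$$
Z_j(\zeta,q)=0\ \text{ for the index }j\equiv k\ (\mathrm{mod}\ d),\qquad\sum_js_{j,k}Z_j(\zeta,q)=\rho .
$$
At $q=0$, the first equation defines the line at angle $k\pi/d$, and the left side of the second is nonconstant on that line. So the system is nonsingular and $p_k$ is affine in $q$.

Draw $k$ uniformly from $\mathbb Z_{2d}$, independently of $(x,y)$, and set
$$
\zeta=\begin{cases}p_k(q)&\text{if }r>0,\\[2pt] \tfrac12\big(p_k(q)+p_{k+1}(q)\big)&\text{otherwise.}\end{cases}
$$
Let $\hat z_j=Z_j(\zeta,q)$. For small $\eta$, its sign is $s_{j,k}$ in the first case and $s_{j,k+1/2}$ in the second, and its nonzero values are bounded away from zero. Adjacent vertices never give $Z_j$ strictly opposite signs, so $\sum_j|\hat z_j|=\rho$ in both cases. Choosing $\rho$ small and then $\eta$ small makes $\zeta$ as small as we wish.

Each $\hat z_j$ is affine in $h^1$. Its weight vector is $u_j=(\eta e_j,n_j)$ for $j\le d-2$, and $u_j=(0,n_j)$ for $j\in\{d-1,d\}$. These vectors form a basis of $\mathbb R^d$. By (C1.4) and (2), there is a simple $\hat\theta$ with $\beta=0$, $\gamma=1$ and
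$$
f_{\hat\theta}=c^*-\rho+\sum_j|\hat z_j|=c^*\quad\text{on the data.}
$$

**Step 4: Verifying the criterion.** Here $K_j=\{r>0,\ k\equiv j \ (\mathrm{mod}\ d)\}$, and we take $s_j=0$ on $K_j$. Let $\mathcal S$ consist of the random variables
$$
\varphi=\begin{cases}A_k(q)&\text{if }r>0,\\[2pt] \tfrac12\big(A_k(q)+A_{k+1}(q)\big)&\text{otherwise,}\end{cases}
$$
where the $A_k$ are arbitrary affine functions. This space contains the constants and the coordinates of $\Pi x$ and $\zeta$. Hence $\mathcal S+\mathcal F$ is spanned by $\mathcal S$ and $t=\mu^Tx$.

(a) In both cases, averaging $\varphi$ over $k$ gives $\frac1{2d}\sum_kA_k(q)$. Now apply (4).

(b) By (5), averaging $s_j\varphi$ over $k$ gives $\frac1{2d}\sum_ks_{j,k}A_k(q)$ in both cases, so (4) applies again. The average of $s_jt$ over $k$ is zero.

(c) Suppose that $\varphi+at$ vanishes on $K_j$, where $\varphi\in\mathcal S$ and $a\in\mathbb R$. By (C1.2), for $k\in\{j,j+d\}$ the affine function $A_k(q)+a\mu^Tx$ vanishes for every $x$. Moving $x$ along $\mu$ leaves $q$ unchanged, so $a=0$. Thus $A_k(q)=0$ whenever $s_{j,k}=0$. It follows that $s_j\varphi$ is the element of $\mathcal S$ defined by the functions $s_{j,k}A_k$.

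Lemma 3 now shows that $\hat\theta$ is a local minimum, which proves Theorem 1. ∎

## 3 Counterexample: local minima worse than linear for smooth activations

The minima of Section 2 lie at kinks of the risk, whereas Yun et al. (2019b) study twice differentiable points. We now show that smoothness does not restore the guarantee.

### 3.1 Main results and discussion

**Theorem 4.** *Consider squared loss, and assume the following.*

- *(C4.1) The activation $\sigma:\mathbb R\to\mathbb R$ extends to a meromorphic function on $\mathbb C$ with infinitely many simple poles and no real poles.*
- *(C4.2) $M\ge d\ge3$.*

*Then for every $\delta>0$ there is a dataset with $R_{\rm lin}=0<R_{\rm const}$ on which some local minimum has risk above $(1-\delta)R_{\rm const}$. Every sufficiently close dataset also has a local minimum with risk above $(1-\delta)R_{\rm const}$.*

The proof is in Appendix A2. It stores the label in an input coordinate of small magnitude. We choose the conditional variances of the label so that no parameter can exploit this coordinate to first order. We then choose the conditional third moments so that trying to exploit it increases the risk at second order.

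**Corollary 5.** *Theorem 4 applies to sigmoid, tanh, SiLU, Mish, and the tanh form of GELU.*

*Proof.* Sigmoid and SiLU have simple poles at $i\pi(2\mathbb Z+1)$, and tanh has them at $i\pi(\mathbb Z+\frac12)$. Mish equals $t\,\frac{(1+e^t)^2-1}{(1+e^t)^2+1}$, with simple poles where $e^t=-1\pm i$. The tanh form of GELU is $\frac t2(1+\tanh P(t))$ for a real cubic $P$. It has infinitely many poles, none real, and at most two of them are not simple. ∎

## 4 When deep ResNets do match linear predictors

The counterexamples need the later neurons to read every direction of the residual stream. If one direction is unread, the earlier blocks can use it to reach the output directly.

### 4.1 Main results and discussion

**Theorem 6.** *Let $\sigma$ be continuous, and let $\hat\theta$ be a local minimum at which $U_2,\dots,U_L$ have a common nonzero null vector. Then $R(\hat\theta)\le R_{\rm lin}$.*

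The null-vector condition is that of Yun et al. (2019b). For local minima, Theorem 6 removes their rank and differentiability assumptions. It does so through an output-preserving perturbation, as in the treatment of linear networks by Yun et al. (2019a) and Laurent and von Brecht (2018).

*Proof.* Let $r=\ell'(f_{\hat\theta}(x),y)$, and let $\phi^l$ be the vector of activations in block $l$. Stationarity in $(w,c)$ gives $\mathbb Er=0$ and $\mathbb E[rh^L]=0$.

Let $\xi$ be the common null vector. Replacing $V_l$ with $V_l+\xi a^T$ changes no pre-activation and adds $\xi a^T\phi^l$ to $h^L$. There are two cases.

- If $w^T\xi\ne0$, stationarity in $a$ gives $\mathbb E[r\phi^l]=0$.
- If $w^T\xi=0$, the output is unchanged. For small $a$, the new point is then a local minimum with the same $r$. Stationarity in $w$ at that point again gives $\mathbb E[r\phi^l]=0$.

Since $x=h^L-\sum_lV_l\phi^l$, we obtain $\mathbb E[rx]=0$. Thus $\mathbb E[r(g-f_{\hat\theta})]=0$ for every affine predictor $g$. By convexity, the risk of $g$ is at least $R(\hat\theta)$. ∎

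**Corollary 7.** *Let $d\ge3$, let the loss be squared error, and let $\sigma$ be ReLU-like or satisfy (C4.1). Every local minimum on every dataset has risk at most $R_{\rm lin}$ if and only if*
$$
m_2+\dots+m_L<d .
$$

*Proof.* If $M<d$, a common null vector always exists, and Theorem 6 applies. If $M\ge d$, apply Theorem 1 or Theorem 4. ∎

## 5 Discussion and future work

The one-block guarantee extends to deep ResNets only when the later blocks are too narrow to read the whole residual stream. Two blocks of width $d$ already violate this condition, and then a local minimum can miss essentially everything that linear regression explains.

These results concern the loss surface. They do not show that training from a standard initialization reaches the bad minima. They do show that a general guarantee must restrict the weights, the data or the algorithm.

Two questions remain. Theorem 1 needs two features that depend on the labels, and we do not know whether equally bad minima exist for unmodified random data. Also, condition (C4.1) excludes softplus and the exact GELU, which would need a replacement for Lemma A.1.

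## References

- P. Bartlett, S. Evans and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
- N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff and S. Biderman. LEACE: Perfect linear concept erasure in closed form. NeurIPS, 2023.
- T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- C. Fefferman. Reconstructing a neural net from its output. Revista Matemática Iberoamericana 10, 1994.
- M. Hardt and T. Ma. Identity matters in deep learning. ICLR, 2017.
- F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. ICLR, 2020.
- K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.
- K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. Neural Networks, 2019. arXiv:1810.09038.
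- T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. ICML, 2018.
- O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018. arXiv:1804.06739.
- C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. ICLR, 2019a.
- C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019b. arXiv:1907.03922.

## A1 Proof of Proposition 2

**A base dataset.** Write $t$ for the first input coordinate. We assign residuals to $d+4$ points as follows:

- $d$ points with $t=0$ get positive residuals, not all equal, that sum to $2$;
- two points with $t=\pm1$ get residual $-2$;
- two points with $t=\pm2$ get residual $1$.

Then $r\perp\operatorname{span}\{1,t,|t|\}$. Set $y=\epsilon|t|-r$ for some $\epsilon>0$, and let the second input coordinate equal $y$. Choose the remaining coordinates so that the first $d$ points affinely span $\{t=0\}$, and set them to zero on the other four points.

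We have $R_{\rm lin}=0$. By orthogonality, the risk of the predictor $\epsilon|t|$ exceeds $(1-\delta)R_{\rm const}$ when $\epsilon$ is small. Fix such an $\epsilon$. The symmetry $t\mapsto-t$, together with $\mathbb E[r|t|]=0$, gives $r\operatorname{sign}t\perp\mathcal F$.

**Nearby datasets.** Take any dataset close to this one. Let $\hat z=u^Tx+b$ be the affine function near $t$, with $\|u\|=1$, that vanishes on the first $d$ points. Let $\hat f$ be the least squares fit from $\mathcal S=\operatorname{span}\{1,\hat z,|\hat z|\}$. Write
$$
\hat f=\text{const}+d\,(\beta\hat z+\gamma|\hat z|),\qquad r=\hat f-y .
$$
By continuity, $(\beta,\gamma)$ is near $(0,\epsilon/d)$, the residual is positive on the first $d$ points, and both risk inequalities hold.

Use $d-1$ locally linear neurons in block 1 to make $h^1=uu^Tx+\text{const}$. Choose a basis with $u_j^Tu=1$ for all $j$, and choose biases so that every active pre-activation equals $\hat z$. By (2), some simple $\hat\theta$ computes $\hat f$.

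It remains to check Lemma 3. Condition (a) is the least squares equation. Condition (c) holds because the elements of $\mathcal S+\mathcal F$ that vanish on the first $d$ points form $\operatorname{span}\{\hat z,|\hat z|\}$.

On that subspace, (b) follows from (a), whatever values $s_j$ takes on the $d$ points. Modulo that subspace, an element of $\mathcal S+\mathcal F$ is determined by its values on the $d$ points, and these values are arbitrary. So (b) has a unique solution for the $d$ values of $s_j$. The solution depends continuously on the data and is zero for the base dataset. Hence $|s_j|\le\frac12$ on these points for all nearby datasets, and $\hat\theta$ is a local minimum. ∎

## A2 Proof of Theorem 4

### A2.1 Notation

Index all neurons by $j$, with incoming weight $u_j$, bias $b_j$ and outgoing weight $v_j$. Write $k\prec j$ if $k$ lies in an earlier block than $j$. With $C_{jk}=u_j^Tv_k$ and $a_j=w^Tv_j$, network (1) becomes
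$$
z_j=u_j^Tx+b_j+\sum_{k\prec j}C_{jk}\sigma(z_k),\qquad f_\theta=w^Tx+c+\sum_ja_j\sigma(z_j). \tag{A.1}
$$
Let $\mathcal T_\theta$ be the span of the partial derivatives of $f_\theta$ in $\theta$, viewed as functions on $\mathbb R^d$. Let $H=\{x:x_d=0\}$.

For $\lambda=(\beta,\eta)\in\mathbb R^{m_1}\times\mathbb R^d$, let $g(\theta,\lambda;x)$ be the output when $\beta$ is added to the biases of block 1 and $\eta$ is added to $h^1$. For small $\lambda$, there is a parameter $\lambda\cdot\theta$, smooth in both arguments, such that
$$
g(\theta,x_d\lambda;x)=f_{\lambda\cdot\theta}(x). \tag{A.2}
$$
To obtain it, put $B=I+\eta e_d^T$. Replace $U_1$ with $U_1+\beta e_d^T$, each later $U_l$ with $U_lB$, each $V_l$ with $B^{-1}V_l$, and $w$ with $B^Tw$.

Finally, let $\psi(x)=\nabla_\lambda g(\theta,0;x)$ and $\Psi(x)=\nabla^2_\lambda g(\theta,0;x)$.

### A2.2 Two lemmas

**Lemma A.1.** *Fix weights for which all entries of $U_1$ and all $C_{jk}$ with $k\prec j$ are nonzero. For a dense set of biases, the following holds on each coordinate axis, parametrized by $s\in\mathbb R$. Suppose that*
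$$
P_0+\sum_j\sum_{i=0}^2P_{ji}\,\sigma^{(i)}(z_j)\equiv0,
$$
*where $P_0$ is a polynomial in $s$, and $P_{ji}$ is a polynomial in $s$ and in the values and derivatives of $\sigma$ at the $z_k$ with $k\prec j$. Then $P_0$ and all $P_{ji}$ vanish on that axis.*

*Proof.* Let $s$ be complex, and set $\Omega_0=\mathbb C$. For $j$ in block $l$, let $D_j$ be the set of $s\in\Omega_{l-1}$ at which $z_j(s)$ is a pole of $\sigma$. Remove these sets from $\Omega_{l-1}$ to obtain $\Omega_l$. We arrange three properties by induction on $l$:

1. $\Omega_l$ is open with countable complement, and is therefore connected.
2. The sets $D_j$ in block $l$ are pairwise disjoint.
3. Each $D_j$ contains an infinite sequence of simple poles of $\sigma(z_j)$.

For $l=1$, each $z_j$ is affine and nonconstant, which gives property 3. For $l\ge2$, choose a neuron $k$ in block $l-1$ and a simple pole $s^*\in D_k$. By disjointness and $C_{jk}\ne0$, the function $z_j$ has a simple pole at $s^*$. It therefore maps a punctured neighborhood of $s^*$ biholomorphically onto a punctured neighborhood of infinity. The simple poles of $\sigma$ tend to infinity, so their preimages give a sequence as in property 3, converging to $s^*$.

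In either case $z_j$ is nonconstant, so $D_j$ is discrete and closed in $\Omega_{l-1}$. This gives property 1. For property 2, choose the biases one at a time. Over all the axes, each bias must avoid only countably many values, so the admissible choices are dense.

Now extend the assumed identity analytically, and take $j$ in the last block that occurs in it. At each point of the sequence above, $\sigma(z_j)$, $\sigma'(z_j)$ and $\sigma''(z_j)$ have poles of orders $1$, $2$ and $3$. Their coefficients and all other terms are holomorphic there. Hence $P_{j2}$ vanishes along the sequence.

If $l=1$, then $P_{j2}$ is a polynomial. If $l\ge2$, it is meromorphic near $s^*$. In both cases it must vanish identically. The same argument then applies to $P_{j1}$ and $P_{j0}$. Remove these terms and continue downward. ∎

**Lemma A.2.** *There is a $\hat\theta$ that maximizes $\dim\mathcal T_\theta$ and has the following properties.*

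- *(i) For every $\lambda\ne0$, the function $\lambda^T\psi$ takes a negative value on $H$.*
- *(ii) Every element of $\mathcal T_{\hat\theta}$ that vanishes on $H$ has the form $x_d\,\lambda^T\psi$.*
- *(iii) No nonzero $Q\succeq0$ satisfies $\operatorname{tr}(Q\Psi)\equiv0$ on $H$.*

*Proof.* **An open set where (i) holds.** By compactness of the unit sphere, a property of the form (i) is witnessed by finitely many points and survives small perturbations. It is therefore enough to find one parameter satisfying (i).

Fix $T>0$ that is not a period of $\sigma$. Choose $d$ neurons after block 1, and let their incoming weights be a basis with $u_j^Te_2=1$. By the one-block case of Lemma A.1, we can choose their biases so that the functions $1$ and $\sigma'(s+b_j)$ are linearly independent. We can also ensure that the mean $\bar\sigma_j$ of $\sigma'(s+b_j)$ over $[0,T]$ is nonzero. Set $v_j=-u_j^*/\bar\sigma_j$ and $w=\sum_ju_j$, and give the other later neurons zero outgoing weights.

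Let $F$ be the map from $h^1$ to the output. Then
$$
\nabla F(se_2)=\sum_j\big(1-\sigma'(s+b_j)/\bar\sigma_j\big)u_j .
$$
For $s\in[0,T]$, these vectors span $\mathbb R^d$ and have mean zero. So every nonzero vector has a negative inner product with one of them. The same holds for the vectors $\nabla F(x_1e_1+se_2)$, for each sufficiently small $x_1$.

In block 1, take $u_k=e_1$ and $v_k=\tau e_1$. Choose the biases so that the functions $1$ and $\sigma'(x_1+b_k)$ are linearly independent. With $\beta'=\tau\beta$,
$$
\lambda^T\psi(x)=\nabla F(h^1(x))^T\Big(\eta+\sum_k\beta_k'\,\sigma'(x_1+b_k)\,e_1\Big).
$$
Consider the right side at $\tau=0$, where $h^1(x)=x$. If $(\beta',\eta)\ne0$, analyticity makes the second factor nonzero for some arbitrarily small $x_1$. Some $s$ then makes the product negative at $x=x_1e_1+se_2$, which lies in $H$ because $d\ge3$. Hence (i) holds for small $\tau>0$.

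**Choice of $\hat\theta$.** By analyticity, each of the following conditions is open and dense:

- $\dim\mathcal T_\theta$ is maximal;
- the weights satisfy the hypothesis of Lemma A.1;
- all $a_j$ and all last coordinates $(v_j)_d$ are nonzero;
- the vectors $u_j$ after block 1 span $\mathbb R^d$.

Choose $\hat\theta$ satisfying these conditions and (i), with biases as in Lemma A.1.

**Property (ii).** Let a dot denote differentiation along a parameter direction, and suppose that $\dot f=0$ on $H$. From (A.1),
$$
\dot f=\dot w^Tx+\dot c+\sum_j\big(\dot a_j\sigma(z_j)+a_j\dot z_j\sigma'(z_j)\big).
$$
On each coordinate axis in $H$, Lemma A.1 gives $\dot a_j=0$, $\dot z_j=0$ and $\dot w^Tx+\dot c=0$. On those axes we therefore have
$$
0=\dot z_j=\dot u_j^Tx+\dot b_j+\sum_{k\prec j}\dot C_{jk}\sigma(z_k).
$$
Applying the lemma again, we conclude that $\dot C_{jk}=\dot b_j=\dot c=0$, and that $\dot u_j=\mu_je_d$ and $\dot w=\mu e_d$ for some scalars $\mu_j,\mu$. Hence, on all of $\mathbb R^d$,
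$$
\dot f=x_d\Big(\mu+\sum_j\mu_j\,\partial f/\partial b_j\Big).
$$

Fix $k$ in block 1 and put $\eta=-\dot v_k/(v_k)_d$. The equations $\dot C_{jk}=0$ and $\dot a_k=0$ give $\mu_j=u_j^T\eta$ for every $j$ after block 1, and $\mu=w^T\eta$. In (A.1), adding $\eta$ to $h^1$ shifts the later biases and $c$ by exactly these amounts. So $\dot f=x_d\lambda^T\psi$, where $\lambda=(\beta,\eta)$ and $\beta$ collects the $\mu_j$ of block 1.

**Property (iii).** With all derivatives taken in $\lambda$,
$$
\operatorname{tr}(Q\Psi)=\sum_ja_j\Big(\sigma''(z_j)\,\nabla z_j^TQ\nabla z_j+\sigma'(z_j)\operatorname{tr}(Q\nabla^2z_j)\Big).
$$
If this vanishes on $H$, Lemma A.1 gives $\nabla z_j^TQ\nabla z_j=0$ on an axis, for all $j$. Since $Q\succeq0$, every $(\beta,\eta)$ in the range of $Q$ is orthogonal to all these vectors $\nabla z_j$. The neurons of block 1 force $\beta=0$. The later neurons then force $u_j^T\eta=0$, so $\eta=0$. Thus $Q=0$. ∎

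### A2.3 Construction of the dataset

Fix $\hat\theta$ from Lemma A.2, and write $f=f_{\hat\theta}$.

**Local coordinates.** Choose parameter directions along which the derivatives of $f_\theta$ restrict to a basis of $\mathcal T_{\hat\theta}|_H$. Let $\theta(\omega)$ parametrize the affine space through $\hat\theta$ that they span. By (A.2), (i) and (ii), the derivatives of $(\omega,\lambda)\mapsto f_{\lambda\cdot\theta(\omega)}$ at zero form a basis of $\mathcal T_{\hat\theta}$.

This family contains the function computed by every parameter near $\hat\theta$. To see this, choose $p=\dim\mathcal T_{\hat\theta}$ inputs on which evaluation of $\mathcal T_{\hat\theta}$ is injective. The map sending $\theta$ to the outputs at these inputs is a submersion near $\hat\theta$. Since $p$ is maximal, every direction in the kernel of its differential has $\dot f\equiv0$. Thus $f_\theta$ is constant along the local fibers, and our family is a transversal to them. It is therefore enough to prove local minimality in $(\omega,\lambda)$.

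**Base points.** Choose $\xi_1,\dots,\xi_N\in H$ with three properties:

1. The vectors $\nabla_\omega f(\xi_i)$ span the $\omega$-space.
2. The vectors $\psi(\xi_i)$ span the $\lambda$-space, and $\sum_i\pi_i\psi(\xi_i)=0$ for some $\pi_i>0$.
3. $\sum_i\nu_i\Psi(\xi_i)\succ0$ for some real $\nu_i$.

Property 1 is possible by the choice of $\omega$. By (i), finitely many values of $\psi$ positively span the $\lambda$-space. This gives property 2 for every finite set containing the corresponding points. By (iii) and the separation theorem, the linear span of $\Psi(H)$ meets the positive definite cone, which gives property 3.

**Labels and inputs.** Draw $i$ uniformly and set $y=f(\xi_i)+e$. Given $i$, let $e$ have the two-point distribution with mean $\mu_i$, variance $S_i>0$ and third central moment $T_i$. Its centered atoms are the roots of $t^2-(T_i/S_i)t-S_i$, so it depends smoothly on these moments.

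For $\epsilon>0$, define the input as $x=\xi_i+\epsilon ye_d$. Then $y=x_d/\epsilon$, so $R_{\rm lin}=0$. Substituting $\lambda=\Lambda/\epsilon$ in (A.2), the risk becomes
$$
J_\epsilon(\omega,\Lambda)=\tfrac12\,\mathbb E\big(g(\theta(\omega),\,y\Lambda;\ \xi_i+\epsilon ye_d)-y\big)^2 .
$$
This expression is smooth in $\epsilon$ at zero, so we first analyze $J_0$.

**First order.** At $(\omega,\Lambda)=0$,
$$
\nabla_\omega J_0=-\frac1N\sum_i\mu_i\nabla_\omega f(\xi_i),\qquad
\nabla_\Lambda J_0=-\frac1N\sum_i\big(S_i+\mu_i^2+\mu_if(\xi_i)\big)\psi(\xi_i).
$$
Both vanish when $\mu_i=0$ and $S_i=K\pi_i$, for any $K>0$. At these values, the derivative of the gradient with respect to $(\mu_i,S_i)_i$ is block triangular, and it is surjective by properties 1 and 2.

Let $\bar\pi$ be the mean of the $\pi_i$. The ratio of the risk to $R_{\rm const}$ is
$$
\frac{K\bar\pi}{K\bar\pi+\operatorname{Var}f(\xi_i)} .
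$$
Fix $K$ so large that this exceeds $1-\delta$.

**Second order.** The $\omega\omega$ block of the Hessian of $J_0$ is $\mathbb E[\nabla_\omega f\,\nabla_\omega f^T]\succ0$. The mixed block involves only the first two moments of $e$. The $\Lambda\Lambda$ block is
$$
\mathbb E[y^2\psi\psi^T]-\frac1N\sum_i\big(T_i+2f(\xi_i)S_i\big)\Psi(\xi_i).
$$
Take $T_i=-K'\nu_i$. By property 3, this contributes $K'$ times a positive definite matrix, and nothing else in the Hessian depends on $K'$. So the full Hessian is positive definite for large $K'$. Fix such a $K'$.

**Conclusion.** By the implicit function theorem, for small $\epsilon>0$ we can adjust $(\mu_i,S_i)_i$ slightly so that $\nabla J_\epsilon(0)=0$. The Hessian remains positive definite, and the risk ratio remains above $1-\delta$. Hence $\hat\theta$ is a local minimum for this finitely supported distribution, nondegenerate in the coordinates $(\omega,\lambda)$.

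A nondegenerate minimum persists under small changes to the atoms and their probabilities. Make the probabilities rational and repeat each atom accordingly. This gives a dataset with exactly linear labels and the required local minimum. The same persistence proves the claim for all nearby datasets. ∎
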